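\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\SE}[1]{\operatorname{SE}(#1)}
\newcommand{\SO}[1]{\operatorname{SO}(#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}

\title{Equivariance Alone Forces Steerable Convolution:\\
Automatic Continuity of Linear Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every linear map from compactly supported continuous fields over $\R^3$ to distributional fields that commutes with rigid motions is a cross-correlation with a steerable kernel.
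No integral representation, boundedness or continuity of the map is assumed.
The statement is false in the plane, and false if only finitely many rotations are allowed.
It follows from a theorem for homogeneous spaces of Lie groups generated by circle subgroups, which also covers smooth and $L^p$ inputs and shows that any failure has finite rank.
For connected matrix groups we determine, for each of these classes of inputs, exactly when equivariance alone forces a linear map to be a cross-correlation.
\end{abstract}

\section{Introduction}

When a learning problem has a symmetry, one would like to know every layer that respects it.
For volumetric data the standard answer is the main theorem of Weiler, Geiger, Welling, Boomsma and Cohen \cite{W18}: the $\SE3$-equivariant linear maps between fields over $\R^3$ are the cross-correlations with rotation-steerable kernels.
Its proof starts from a map that is already an integral operator.
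Later versions, discussed in Sec.~\ref{sec:related}, replace this assumption by continuity of the map and allow the kernel to be a distribution.

In this paper we remove the continuity assumption as well.
The inputs are compactly supported fields, the outputs are arbitrary distributional fields with no condition on their growth, and the map is only required to be linear and equivariant.
Translation equivariance, from which the convolutional form is usually derived, is then not enough.
What forces a convolution is equivariance under rotations about different centers.
The outcome depends on the dimension and on the regularity of the inputs, as shown in Table~\ref{tab}.
For the continuous fields of \cite{W18}, three is the lowest dimension in which it holds.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Inputs (compactly supported) & $\R^d\rtimes H$, $H$ finite & $\SE2$ & $\SE d$, $d\ge3$\\
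\midrule
smooth, or $L^p$ with $1<p<\infty$ & no & yes & yes\\
continuous & no & up to polynomials & yes\\
$L^1$ & no & up to polynomials & up to polynomials\\
\bottomrule
\end{tabular}
\caption{Is every equivariant linear map between fields over $\R^d$ a steerable cross-correlation?
``Up to polynomials'' means up to a finite-rank map with polynomial values, which can be nonzero.}
\label{tab}
\end{table}

Our main result, Theorem~\ref{thm:main}, holds on homogeneous spaces $G/H$ with $H$ compact whenever the generators of the circle subgroups of $G$ span its Lie algebra.
This includes the rigid motion groups in dimension at least two, the Poincar\'e group, and all semisimple matrix groups.
Sec.~\ref{sec:counter} shows that the hypotheses are sharp for connected matrix groups.

\section{Related Work}\label{sec:related}

The description of equivariant layers as convolutions is available for compact groups \cite{KT}, homogeneous spaces \cite{CGW} and homogeneous vector bundles \cite{Ar}, and the resulting kernel constraint has been solved for many groups \cite{W18,LW,Ga}.
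These works concern integral operators or bounded operators.
The framework of \cite{Ny} covers nonlinear maps by letting the integrand depend on the whole input, so it does not produce a fixed kernel.
The closest result in this line is that of Jenner and Weiler \cite{JW}, who show that \emph{continuous} equivariant linear maps between smooth compactly supported fields over $\R^d$ are convolutions with steerable distributions.
For scalar functions, representation theorems for continuous operators are classical \cite{BE}.
The difference from all of these is that continuity is a conclusion here.

Automatic continuity has a long history in harmonic analysis.
Linear maps commuting with translations are continuous from $L^2(\R)$ to itself \cite{Jo} and from $C_c^\infty(\R)$ to itself \cite{Me89}; see \cite{Ne} for related work of Albrecht and Neumann.
In these two results the outputs decay, and Theorem~\ref{thm:translation} shows that some such restriction is needed.
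Alaminos, Extremera and Villena \cite{AEV} study intertwiners between Banach space representations and relate their continuity to that of invariant functionals, an idea we use in Lemma~\ref{lem:rank}.
For compact groups and Banach feature spaces our statements overlap with this literature.
Our contribution concerns noncompact groups with unrestricted outputs, for which we know of no earlier result of this kind.

Several of our tools are borrowed.
The gliding hump with disjoint idempotents in Lemma~\ref{lem:hump} goes back to Bade and Curtis \cite{BC}, and the use of a Diophantine shift in Lemma~\ref{lem:lie} to Meisters \cite{Me71}.
Lemma~\ref{lem:Lp} adapts Bourgain's extension \cite{Bo} of a theorem of Meisters and Schmidt \cite{MS}.
Rosenblatt \cite{Ro} and Willis \cite{Wi} used spectral gaps to control invariant functionals; in Lemma~\ref{lem:C} this role is played by the local spectral gap theorem of Boutonnet, Ioana and Salehi Golsefidy \cite{BIS}.
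Theorem~\ref{thm:functionals} is a variant for homogeneous spaces of results of Saeki \cite{Sa}.

\section{Feature spaces and their symmetries}

We first fix the spaces of fields, and then the class of groups.

\subsection{Fields and Steerable Kernels}

Let $G$ be a Lie group with finitely many components, with identity component $G^\circ$, Lie algebra $\g$ and left Haar measure $dg$.
It acts on functions and distributions on $G$ by $[\pi(a)f](g)=f(a^{-1}g)$.
Let $\A$ be one of the classes $C^\infty$, $C$, or $L^p$ with $1\le p<\infty$.
We write $\A_K$ for the Fr\'echet space of functions of this class supported in a compact set $K$, and $\A_c=\bigcup_K\A_K$.
Put $\D=C_c^\infty$ and $\D_K=C_K^\infty$.
The space $\D'$ of distributions carries the weak topology, and $\ip{u}{\varphi}$ is the bilinear pairing.
A linear map on $\A_c$ is \emph{continuous} if it is continuous on each $\A_K$.

Let $H\le G$ be compact, and let $\rho_1,\rho_2$ be continuous representations of $H$ on finite-dimensional real spaces $V_1,V_2$.
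A $\rho_i$-field over $G/H$ is a $V_i$-valued function or distribution on $G$ with $f(gh)=\rho_i(h)^{-1}f(g)$ for $h\in H$.
Our feature spaces are
\[
\F_1=\{\rho_1\text{-fields of class }\A_c\},\qquad
\F_2=\{\text{distributional }\rho_2\text{-fields}\}.
\]
A map is \emph{equivariant} if it commutes with every $\pi(a)$.
A \emph{steerable kernel} is a distribution $\kappa$ on $G$ with values in $\operatorname{Hom}(V_1,V_2)$ such that
\begin{equation}\label{eq:steer}
\kappa(hyh')=\rho_2(h)\,\kappa(y)\,\rho_1(h')\qquad(h,h'\in H).
\end{equation}
Its cross-correlation is $[\kappa\star f](g)=\int_G\kappa(y)f(gy)\,dy$.
Precisely, $\ip{\kappa\star f}{\varphi}$ is the value of $\kappa$ on the test function $y\mapsto\int\varphi(g)f(gy)\,dg$.
This defines a continuous equivariant map $\F_1\to\F_2$.

For $G=\R^d\rtimes H$ with $H\le\operatorname{O}(d)$, fields and kernels are determined by their restrictions to $\R^d$, and we recover the formulas of \cite{W18}:
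\begin{equation}\label{eq:euclid}
\begin{gathered}
{}[\pi(tr)f](x)=\rho_i(r)f(r^{-1}(x-t)),\qquad
[\kappa\star f](x)=\int\kappa(y-x)f(y)\,dy,\\
\kappa(rx)=\rho_2(r)\kappa(x)\rho_1(r)^{-1}.
\end{gathered}
\end{equation}

\subsection{Rotations and Angular Frequencies}\label{sec:rot}

Call $X\in\g$ \emph{periodic} if $\exp(2\pi X)=e$, and call $G$ \emph{rotation-generated} if the periodic elements span $\g$.
Compact groups are rotation-generated, because every element of their Lie algebra is tangent to a torus.

The group $\R^d\rtimes H$ is rotation-generated if and only if $H^\circ$ fixes no nonzero vector.
Indeed, conjugating a periodic $X\in\mathfrak h$ by a translation $t$ changes it by the infinitesimal translation $-Xt$, and these vectors span the orthogonal complement of the fixed space of $H^\circ$.
Conversely, a fixed vector $v\ne0$ gives a nonzero homomorphism $tr\mapsto v\cdot t$ from $G^\circ$ to $\R$, whose differential kills all periodic elements.

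For $X\in\g$ write $Xf=\frac{d}{dt}\big|_{t=0}\pi(\exp tX)f$.
This represents $\g$ by analytic vector fields that are divergence-free for $dg$, and extends to the complex enveloping algebra $U$.
For periodic $X$ and $m\in\Z$, define on complex-valued functions and distributions
\[
\tau_t=\pi(\exp tX),\qquad P_m=\frac1{2\pi}\int_0^{2\pi}e^{-imt}\tau_t\,dt .
\]
The $P_m$ are mutually annihilating projections that commute with $\tau_t$ and $X$, and
\[
\tau_tP_m=e^{imt}P_m,\qquad XP_m=imP_m,\qquad \ip{P_mu}{\varphi}=\ip{u}{P_{-m}\varphi}.
\]
For $\varphi\in\D$, the functions $P_m\varphi$ have a common compact support, decay faster than any power of $|m|$ in every $C^k$ norm, and sum to $\varphi$.
So a distribution $u$ is determined by the $P_mu$.
Finally, put
\[
q_N(z)=\prod_{|m|\le N}(z-im).
\]

\section{Equivariant Linear Maps}

The argument has three stages.
Sec.~\ref{sec:smooth} shows that a discontinuity can involve only finitely many frequencies of each circle subgroup, and deduces continuity on smooth inputs.
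Sec.~\ref{sec:rough} studies equivariant maps that vanish on smooth inputs.
Sec.~\ref{sec:main} combines the two.
Throughout Secs.~\ref{sec:smooth} and~\ref{sec:rough}, $G$ is connected and rotation-generated, $X_1,\dots,X_n$ is a basis of $\g$ consisting of periodic elements, and all functions are complex-valued functions on $G$.

\subsection{Continuity on Smooth Inputs}\label{sec:smooth}

A discontinuous equivariant map need not commute with integrals over the group.
It does commute with finite linear combinations of group elements, and finite cyclic subgroups already separate frequencies.

\begin{lemma}\label{lem:hump}
Let $T:\A_c\to\D'$ be linear and equivariant, let $X$ be periodic, and let $K,L\subset G$ be compact.
There is $N_0$ such that, for all $N\ge N_0$ and $\varphi\in\D_L$, the functional $f\mapsto\ip{q_N(X)Tf}{\varphi}$ is continuous on $\A_K$.
\end{lemma}

\begin{proof}
Enlarge $K$ and $L$ so that they are invariant under the compact group $\exp(\R X)$.
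Call $m\in\Z$ \emph{bad} if there is $\varphi\in\D_L$ with $P_{-m}\varphi=\varphi$ such that $f\mapsto\ip{Tf}{\varphi}$ is discontinuous on $\A_K$.
We claim that only finitely many integers are bad.

Suppose otherwise.
A residue class containing infinitely many bad integers splits, modulo a suitable multiple of its modulus, into subclasses of which at least two contain bad integers.
One subclass contains infinitely many.
Pick a bad integer from another subclass and repeat inside the first.
This gives bad integers $m_1,m_2,\dots$ and pairwise disjoint classes $m_\nu+k_\nu\Z$.
Define
\[
\Pi_\nu=\frac1{k_\nu}\sum_{j=0}^{k_\nu-1}e^{-2\pi ijm_\nu/k_\nu}\,\tau_{2\pi j/k_\nu}.
\]
Then $P_m\Pi_\nu$ equals $P_m$ for $m\in m_\nu+k_\nu\Z$ and vanishes otherwise.
So the $\Pi_\nu$ are mutually annihilating projections.
They are continuous on $\A_K$ and, being finite sums, commute with $T$.

Let $\varphi_\nu$ witness that $m_\nu$ is bad, scaled so that $\varphi_\nu\to0$ in $\D_L$.
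The functional
\[
\Lambda_\nu(f)=\ip{Tf}{\varphi_\nu}=\ip{P_{m_\nu}Tf}{\varphi_\nu}
\]
satisfies $\Lambda_\nu\Pi_\nu=\Lambda_\nu$ and is unbounded on every neighborhood of $0$ in $\A_K$.
Hence there is $f_\nu\in\Pi_\nu\A_K$ with $|\Lambda_\nu(f_\nu)|\ge1$, at distance less than $2^{-\nu}$ from $0$ in a complete invariant metric.
The sum $f=\sum_\nu f_\nu\in\A_K$ has $\Pi_\nu f=f_\nu$, so
\[
|\ip{Tf}{\varphi_\nu}|=|\Lambda_\nu(\Pi_\nu f)|\ge1\quad\text{for all }\nu .
\]
This is impossible, since $Tf$ is a distribution and $\varphi_\nu\to0$.

Let $N_0$ bound the absolute values of the bad integers.
For $N\ge N_0$ and $\varphi\in\D_L$,
\[
\ip{q_N(X)Tf}{\varphi}=\sum_{|m|>N}q_N(im)\,\ip{Tf}{P_{-m}\varphi}.
\]
The series converges for each $f$, and its terms are continuous on $\A_K$.
By the Banach--Steinhaus theorem, so is its sum.
\end{proof}

\begin{lemma}\label{lem:lie}
A linear equivariant map $T:\D\to\D'$ commutes with every periodic $X$.
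\end{lemma}

\begin{proof}
For $\alpha=2\pi\sqrt2$ there is $c>0$ with $|e^{ik\alpha}-e^{im\alpha}|\ge c/|k-m|$ whenever $k\ne m$.
So for $f\in\D$ the series $h=\sum_{k\ne m}(e^{ik\alpha}-e^{im\alpha})^{-1}P_kf$ converges in $\D$, and $f-P_mf=(\tau_\alpha-e^{im\alpha})h$.
It follows that
\[
P_mT(f-P_mf)=P_m(\tau_\alpha-e^{im\alpha})Th=0 .
\]
Also $\tau_tTP_mf=e^{imt}TP_mf$, so $P_mTP_mf=TP_mf$.
Thus $P_mT=TP_m$.
Consequently $P_mTXf=imP_mTf=P_mXTf$ for every $m$.
\end{proof}

The two lemmas control $T$ on the range of each $q_N(X_j)$.
Locally, these ranges together miss only finitely many dimensions.

\begin{lemma}\label{lem:codim}
Let $\Omega\subset G$ be an open coordinate ball and $N\ge0$.
There are finitely many $u_1,\dots,u_r\in C^\infty(\Omega)$ such that every $f\in\D(\Omega)$ with $\int fu_i=0$ for all $i$ lies in $W=\sum_jq_N(X_j)\D(\Omega)$.
\end{lemma}

\begin{proof}
Consider the right $U$-module $M=U/\sum_jq_N(X_j)U$.
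By the Poincar\'e--Birkhoff--Witt theorem, its associated graded space is a quotient of $\C[\xi_1,\dots,\xi_n]/(\xi_1^{2N+1},\dots,\xi_n^{2N+1})$.
So $\dim M<\infty$.

Let $R_X$ be right multiplication by $X\in\g$ on $M$, and let $\nabla_X=X-R_X$ act on $M$-valued functions.
Since $[R_X,R_Y]=-R_{[X,Y]}$, we have $[\nabla_X,\nabla_Y]=\nabla_{[X,Y]}$.
The $X_j$ form a frame, so $\nabla$ defines a flat connection.
It is trivial on the ball $\Omega$: there is a smooth $A:\Omega\to\operatorname{GL}(M)$ with $X(Ah)=A\nabla_Xh$ for all $X$ and $h$.

Let the $u_i$ be the components of $g\mapsto A(g)[1]$, and suppose $\int fu_i=0$ for all $i$.
A test function on $\Omega$ with integral zero is the divergence of a compactly supported smooth vector field.
The $X_j$ are divergence-free, so $fA[1]=\sum_jX_j(Ah_j)$ for some $h_j\in M\otimes\D(\Omega)$.
That is, $[1]\otimes f=\sum_j\nabla_{X_j}h_j$.
The linear map
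\[
M\otimes\D(\Omega)\to\D(\Omega)/W,\qquad [E]\otimes h\mapsto Eh+W,
\]
is well defined and kills $\nabla_X([E]\otimes h)=[E]\otimes Xh-[EX]\otimes h$.
Therefore it kills $[1]\otimes f$, which says that $f\in W$.
\end{proof}

\begin{lemma}\label{lem:cont}
Every linear equivariant map $T:\D\to\D'$ is continuous.
\end{lemma}

\begin{proof}
Fix $\varphi\in\D$ and put $\Lambda(f)=\ip{Tf}{\varphi}$.
By a partition of unity, it suffices to prove continuity on $\D_{K_0}$ when $K_0$ is a compact subset of a coordinate ball $\Omega$ with compact closure $K$.
By Lemmas~\ref{lem:hump} and~\ref{lem:lie}, there is $N$ such that every $\Lambda\circ q_N(X_j)$ is continuous on $\D_K$.

Let $Y\subset\D_{K_0}$ be the closed subspace of finite codimension defined by the conditions of Lemma~\ref{lem:codim}.
Define $Q:(\D_K)^n\to\D_K$ by $Q(h)=\sum_jq_N(X_j)h_j$.
It maps the Fr\'echet space $Q^{-1}(Y)$ onto $Y$, and this surjection is open by the open mapping theorem.
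As $\Lambda Q$ is continuous, $\Lambda$ is continuous on $Y$.
Since $Y$ is closed and of finite codimension, $\Lambda$ is continuous on $\D_{K_0}$.
\end{proof}

\subsection{Non-smooth Inputs}\label{sec:rough}

Without continuity, a map is not determined by its values on a dense subspace.
The next lemma bounds this ambiguity.
A linear functional $\Lambda$ is \emph{invariant} if $\Lambda\pi(a)=\Lambda$ for all $a\in G$.

\begin{lemma}\label{lem:rank}
Let $\Psi:\A_c\to\D'$ be linear, equivariant, and zero on $\D$.
Then the range of $\Psi$ is a finite-dimensional space of real-analytic functions.
If $\Psi\ne0$, there is a nonzero invariant linear functional on $\A_c$ that vanishes on $\D$.
\end{lemma}

\begin{proof}
Let $K$ be a compact neighborhood of $e$, and $K'$ a compact neighborhood of $K$.
Every $f\in\A_K$ is a limit in $\A_{K'}$ of smooth functions.
So for each relatively compact open set $\Omega$, Lemma~\ref{lem:hump} gives $N$ with
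\begin{equation}\label{eq:killed}
q_N(X_j)\Psi f=0\ \text{ on }\Omega\qquad(f\in\A_K,\ 1\le j\le n).
\end{equation}
The operator $\sum_jq_N(X_j)^2$ is elliptic with analytic coefficients, so the distributions it annihilates are real-analytic \cite[Sec.~8.6]{Ho}.
As $\Omega$ is arbitrary, $\Psi f$ is analytic on $G$.
Now fix one nonempty $\Omega$ and its $N$.
By analytic continuation, Eq.~\eqref{eq:killed} holds on all of $G$.

The left ideal $I=\sum_jUq_N(X_j)$ has finite codimension, as in Lemma~\ref{lem:codim}.
Let $\mathcal S$ be the space of analytic functions annihilated by $I$.
A function $u\in\mathcal S$ is determined by the functional $E\mapsto(Eu)(e)$ on $U/I$, so $\dim\mathcal S<\infty$.
The space $\mathcal E=U\mathcal S$ is a quotient of $(U/I)\otimes\mathcal S$, hence finite-dimensional.
It is invariant under $\g$, and solving linear differential equations along one-parameter subgroups shows that it is invariant under $G$.
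Every element of $\A_c$ is a finite sum of translates of elements of $\A_K$, so $\Psi$ takes values in $\mathcal E$.

Let $\sigma$ be the representation of $G$ on $\mathcal E$.
For $v\in\mathcal E$ and $w\in\mathcal E^*$ put $c_{w,v}(g)=w(\sigma(g)^{-1}v)$, and define
\[
\Lambda_w(f)=\tr\bigl(v\mapsto\Psi(fc_{w,v})\bigr).
\]
This functional vanishes on $\D$.
It is invariant: since $(\pi(a)f)\,c_{w,v}=\pi(a)(fc_{w,\sigma(a)^{-1}v})$, replacing $f$ by $\pi(a)f$ conjugates the endomorphism by $\sigma(a)$.
Take dual bases $e_k,e^k$ of $\mathcal E,\mathcal E^*$, and put $b_k(g)=w(\sigma(g)e_k)$.
Then $\sum_kb_kc_{e^k,v}$ is the constant $w(v)$, so
\[
\sum_k\Lambda_{e^k}(fb_k)=\tr\bigl(v\mapsto w(v)\Psi f\bigr)=w(\Psi f).
\]
If $\Psi\ne0$, some $\Lambda_{e^k}$ is therefore nonzero.
\end{proof}

It remains to exclude such functionals.

\begin{lemma}\label{lem:Lp}
For $1<p<\infty$, an invariant linear functional $\Lambda$ on $L^p_c$ that vanishes on $\D$ is zero.
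\end{lemma}

\begin{proof}
Fix a periodic $X$, and give $\mathbb T=\R/2\pi\Z$ its Haar probability measure.
For $t\in\mathbb T^J$ put $B_t=\prod_{j=1}^J\frac12(1+\tau_{t_j})$.
For $k\ge1$ consider the operator
\[
L^r(G)\to L^r(\mathbb T^J\times G),\qquad f\mapsto\bigl(B_t^k(1-P_0)f\bigr)_t .
\]
Its norm is at most $2$ for $r=1,\infty$.
For $r=2$ its norm is at most $k^{-J/4}$, because the $P_m$ decompose $L^2(G)$ orthogonally and
\[
\int_{\mathbb T}|\cos(mt/2)|^{2k}\,dt=4^{-k}\binom{2k}{k}\le k^{-1/2}\qquad(m\ne0).
\]
By Riesz--Thorin interpolation, its norm for $r=p$ is at most $2k^{-\theta J/4}$, where $\theta>0$ depends only on $p$.
Take $J>4/\theta$.

If $f\in L^p_c$ and $P_0f=0$, then $\int\sum_k\|B_t^kf\|_p\,dt<\infty$.
So for some $t$ the series $h=\sum_{k\ge0}B_t^kf$ converges in $L^p$.
It is supported in the compact set $\exp(\R X)\supp f$, and $f=h-B_th$.
Since $B_t$ is a finite convex combination of translations, $\Lambda(f)=0$.

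It follows that $\Lambda(f)=\Lambda\bigl(\int\beta(t)\tau_tf\,dt\bigr)$ for every $f\in L^p_c$ and every smooth probability density $\beta$ on $\mathbb T$.
Apply this to $X_n,\dots,X_1$ in turn.
Choose $\beta$ supported so close to $0$ that $(t_1,\dots,t_n)\mapsto\exp(t_1X_1)\cdots\exp(t_nX_n)$ is a diffeomorphism near $(\supp\beta)^n$.
We obtain $\Lambda(f)=\Lambda\bigl(\int_G\psi(a)\pi(a)f\,da\bigr)$ with $\psi\in\D$.
The last argument is smooth, so $\Lambda(f)=0$.
\end{proof}

For continuous inputs we need the following theorem \cite[Theorem~A]{BIS}.
\emph{Let $S$ be a connected simple Lie group and $\Gamma$ a countable dense subgroup whose adjoint matrices have algebraic entries in some basis.
For each nonempty, relatively compact open set $B\subset S$ there are a finite set $F\subset\Gamma$ and a constant $C$ such that}
\begin{equation}\label{eq:gap}
\|\xi\|_{L^2(B)}\le C\sum_{\gamma\in F}\|\xi(\gamma\,\cdot)-\xi\|_{L^2(B)}
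\qquad\Bigl(\xi\in L^2(S),\ \int_B\xi=0\Bigr).
\end{equation}
We use it for the universal covers $S$ of $\SO3$ and $\operatorname{SL}_2(\R)$, with $\Gamma$ the preimage of the rational matrices.

\begin{lemma}\label{lem:C}
If $\g=[\g,\g]$, every invariant linear functional on $C_c$ is a multiple of the Haar integral.
In particular, it is zero if it vanishes on $\D$.
\end{lemma}

\begin{proof}
Below, $u$ is an arbitrary real continuous function, and the constants $C$ do not depend on it.

\emph{Step 1: an $L^1$ inequality on $S$.}
Eq.~\eqref{eq:gap} involves only the values of $\xi$ on a compact set, so it applies to the indicator of $\{u>\lambda\}$ minus its mean over $B$.
Squaring gives
\[
\int_B\!\int_B|1_{u>\lambda}(s)-1_{u>\lambda}(s')|\,ds\,ds'
\le C\sum_{\gamma\in F}\int_B|1_{u>\lambda}(\gamma s)-1_{u>\lambda}(s)|\,ds .
\]
Integrating over $\lambda\in\R$, and writing $u_B$ for the mean of $u$ over $B$, we get
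\begin{equation}\label{eq:L1}
\int_B|u-u_B|\le C\sum_{\gamma\in F}\int_B|u(\gamma s)-u(s)|\,ds .
\end{equation}

\emph{Step 2: transfer to $G$.}
Call a compact set $A\subset G$ \emph{controlled} if for each compact $K$ there are a finite $F\subset G$, a compact $K'$ and a constant $C$ such that
\[
\sup_{a\in A}\|u(a\,\cdot)-u\|_{L^1(K)}\le C\sum_{\gamma\in F}\|u(\gamma\,\cdot)-u\|_{L^1(K')}
\]
for all $u$ on $G$.
By the triangle inequality and left invariance of $dg$, products of controlled sets are controlled.

Let $\iota:S\to G$ be a Lie group homomorphism and $A_0\subset S$ compact.
Choose nonempty, relatively compact open sets $B_0$ and $B\supset B_0\cup A_0B_0$.
For $t\in A_0$ and $x\in G$, Eq.~\eqref{eq:L1} applied to $s\mapsto u(\iota(s)x)$ yields
\[
\int_{B_0}|u(\iota(ts)x)-u(\iota(s)x)|\,ds
\le 2C\sum_{\gamma\in F}\int_B|u(\iota(\gamma s)x)-u(\iota(s)x)|\,ds .
\]
Integrate over $x\in K_1=\iota(\overline{B_0})^{-1}K$ and substitute $g=\iota(s)x$.
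This shows that $\iota(A_0)$ is controlled, with $K'=\iota(\overline B)K_1$.

The subalgebras of $\g$ isomorphic to $\mathfrak{so}(3)$ or $\mathfrak{sl}_2(\R)$ span an $\operatorname{Ad}$-invariant subspace, hence an ideal.
Every real simple Lie algebra contains such a subalgebra, so this ideal contains a Levi subalgebra.
The quotient of $\g$ by it is both solvable and perfect, hence zero.
Thus $\g$ has a basis $Y_1,\dots,Y_n$ for which each set $\exp([-1,1]Y_j)$ is controlled.
The product of these sets is a neighborhood of $e$.
Since $G$ is connected, every compact set lies in a power of this neighborhood and is controlled.

\emph{Step 3: duality.}
Let $K$ be compact with nonempty interior, and let $f\in C_K$ be real with $\int f=0$.
Substituting $x=ag$ and using that $KK^{-1}$ is controlled, we find
\[
\Bigl|\int fu\Bigr|\le\frac{\|f\|_\infty}{|K|}\int_K\!\int_K|u(x)-u(g)|\,dx\,dg
\le C\|f\|_\infty\sum_{\gamma\in F}\|u(\gamma\,\cdot)-u\|_{L^1(K')},
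\]
where $F,K',C$ depend only on $K$.
The Hahn--Banach theorem in $L^1(K')^F$ now gives $h_\gamma\in L^\infty(K')$ with
\begin{equation}\label{eq:cob}
f=\sum_{\gamma\in F}(\pi(\gamma)-1)h_\gamma\ \text{ a.e.},\qquad\|h_\gamma\|_\infty\le C\|f\|_\infty .
\end{equation}

\emph{Step 4: continuous solutions.}
Let $f_0\in C_c$ be real with integral zero, and let $K$ be a compact neighborhood of its support.
For a probability density $\eta\in\D$, the operation $(h*\eta)(x)=\int h(y)\eta(y^{-1}x)\,dy$ commutes with $\pi$, preserves integrals, and makes bounded functions continuous.
It satisfies $\|h*\eta\|_\infty\le2\|h\|_\infty$ if $\eta$ is supported in a fixed small compact neighborhood of $e$.
Choose such $\eta_k$ inductively, with supports so small that $f_{k+1}=f_k-f_k*\eta_k$ is supported in the interior of $K$ and $\|f_{k+1}\|_\infty\le\frac12\|f_k\|_\infty$.
Each $f_k$ has integral zero; let $h_{\gamma,k}$ solve Eq.~\eqref{eq:cob} for it.
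Then
\[
f_0=\sum_kf_k*\eta_k=\sum_{\gamma\in F}(\pi(\gamma)-1)\sum_kh_{\gamma,k}*\eta_k .
\]
The inner series converge uniformly to elements of $C_c$.
So every invariant functional kills $f_0$, and hence the whole kernel of the integral.
\end{proof}

\subsection{The Space of Equivariant Maps}\label{sec:main}

We return to fields over $G/H$, with $G$ having finitely many components.

\begin{theorem}\label{thm:main}
Let $G$ be rotation-generated, and let $\Phi:\F_1\to\F_2$ be any equivariant linear map.
There is a unique steerable kernel $\kappa$ such that $\Phi f=\kappa\star f$ for all smooth $f\in\F_1$.
The range of the remainder $\Psi f=\Phi f-\kappa\star f$ is a finite-dimensional space of real-analytic fields.
The remainder is zero in each of the following cases:
\begin{enumerate}
\item[(a)] $\A=C^\infty$;
\item[(b)] $\A=L^p$ with $1<p<\infty$;
\item[(c)] $\A=C$ and $\g=[\g,\g]$.
\end{enumerate}
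In these cases, a linear map $\F_1\to\F_2$ is therefore equivariant exactly when it is a steerable cross-correlation.
\end{theorem}

\begin{proof}
The average $[\Av f](g)=\int_H\rho_1(h)f(gh)\,dh$ projects the $V_1$-valued functions of class $\A_c$ onto $\F_1$.
It preserves smoothness and commutes with $\pi$.
Put $T=\Phi\circ\Av$.
Choose bases of $V_1,V_2$, split $G$ into its cosets $G^\circ g_i$, and complexify.
Then $T$ becomes a finite matrix of $G^\circ$-equivariant maps $\A_c(G^\circ)\to\D'(G^\circ)$.
By Lemma~\ref{lem:cont}, $T$ is continuous on smooth inputs.

The passage to a kernel is now standard \cite{CGW,JW}.
By the Schwartz kernel theorem \cite[Sec.~5.2]{Ho}, $T$ is given on smooth inputs by a distribution $k(g,y)$ on $G\times G$, which is invariant under simultaneous left translation.
In the coordinates $(g,g^{-1}y)$ it is therefore independent of $g$, so $Tf=\kappa\star f$ for a unique distribution $\kappa$.
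The identity $\kappa(hy)=\rho_2(h)\kappa(y)$ holds because $Tf$ is a $\rho_2$-field.
The identity $\kappa(yh)=\kappa(y)\rho_1(h)$ holds because $f$ and $\rho_1(h)f(\,\cdot\,h)$ have the same average.
Every steerable kernel satisfies $\kappa\star f=\kappa\star\Av f$, so it is determined by its action on smooth fields.
This proves uniqueness.

The map $\Psi\circ\Av$ is equivariant and vanishes on smooth inputs.
Lemma~\ref{lem:rank}, applied to its matrix entries, gives the assertion about its range.
Case (a) is immediate.
Cases (b) and (c) follow from the last assertion of Lemma~\ref{lem:rank}, together with Lemmas~\ref{lem:Lp} and~\ref{lem:C} respectively.
\end{proof}

By Sec.~\ref{sec:rot}, $\SE d$ is rotation-generated for $d\ge2$.
Its Lie algebra is perfect for $d\ge3$.
For fields over $\R^d$ the remainder has polynomial values: the joint spectrum of $\partial_1,\dots,\partial_d$ on its complexified range is a finite $\SO d$-invariant subset of $\C^d$, so it is contained in $\{0\}$ and the $\partial_j$ act nilpotently.
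This gives the positive assertions of Table~\ref{tab}.
For the feature spaces of \cite{W18} we can also say exactly which kernels occur.

\begin{corollary}
Let $d\ge3$.
A linear map $\Phi:C_c(\R^d,V_1)\to C(\R^d,V_2)$ is $\SE d$-equivariant if and only if $\Phi f=\kappa\star f$ for a matrix-valued Radon measure $\kappa$ satisfying the constraint in Eq.~\eqref{eq:euclid}.
It takes values in $C_c(\R^d,V_2)$ if and only if $\kappa$ has compact support.
\end{corollary}

\begin{proof}
Both ``if'' statements are clear.
If $\Phi$ is equivariant, Theorem~\ref{thm:main}(c) gives a steerable distribution $\kappa$ with $\Phi f=\kappa\star f$ for all $f$.
So $\Phi:C_K\to C(\R^d,V_2)$ has closed graph and is continuous.
Hence $f\mapsto\Phi f(0)$ is a Radon measure, and it agrees with $\kappa$ on test functions.

Suppose all outputs have compact support, and let $K$ be the closed unit ball.
Then $C_K$ is the union over $m\ge1$ of the closed subspaces $\{f:\Phi f(x)=0\text{ for }|x|>m\}$.
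By Baire's theorem one of them is all of $C_K$.
Approximating $v\delta_0$ by elements of $C_K$, for each $v\in V_1$, shows that $\kappa$ vanishes for $|x|>m$.
\end{proof}

Measures cannot be replaced by functions here, since the identity map has kernel $\delta_0$.

\section{Counterexamples}\label{sec:counter}

We now show that the hypotheses of Theorem~\ref{thm:main} are needed.
All examples act on real scalar fields, viewed as functions on $G/H$ with its invariant measure, and use the axiom of choice.

\subsection{Groups with too few rotations}

\begin{theorem}\label{thm:translation}
Suppose there is a nonzero continuous homomorphism $G^\circ\to\R$.
For every $H$ and $\A$ there is an equivariant linear map $\A_c(G/H)\to C^\infty(G/H)$ whose restriction to smooth inputs is not a cross-correlation.
\end{theorem}

\begin{proof}
We start on $\R^k$, $k\ge1$.
Let $\mathcal R$ be the convolution ring of finite real combinations of Dirac masses.
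Let $\mathcal M$ consist of all real combinations, possibly infinite, supported in a set $B+\mathbb Nv_1+\dots+\mathbb Nv_r$ with $B$ finite and the $v_i$ lexicographically positive.
For any such $v_1,\dots,v_r$, some linear form is positive on all of them.
So the elements of $\mathcal M$ have locally finite support, and $\mathcal M$ is a commutative ring under convolution.
A nonzero element of $\mathcal R$ has the form $c\,\delta_a*(\delta_0-\nu)$, with $\nu\in\mathcal R$ supported on lexicographically positive vectors.
The geometric series inverts it in $\mathcal M$.
Thus $\mathcal M$ contains the fraction field $\mathcal Q$ of $\mathcal R$.

Fix a nonzero radial test function $\psi$.
Then $\psi$ and $\Delta\psi$ are linearly independent over $\mathcal R$.
Indeed, $\mu*\psi+\nu*\Delta\psi=0$ implies $\hat\mu=|\xi|^2\hat\nu$, so the trigonometric polynomial $\hat\nu$ tends to zero at infinity, and $\nu=\mu=0$.
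Hence there is a $\mathcal Q$-linear map $\ell:\mathcal Q\otimes_{\mathcal R}L^1_c(\R^k)\to\mathcal Q$ with $\ell(\psi)=0$ and $\ell(\Delta\psi)=\delta_0$.
The map $f\mapsto\ell(f)*\psi$ has smooth values and commutes with translations.
Averaging its conjugates over a finite group $F_0\le\operatorname O(k)$ gives an $\R^k\rtimes F_0$-equivariant linear map $T$ with
\[
T\psi=0,\qquad T\Delta\psi=\psi .
\]

In general, a basis of the continuous homomorphisms $G^\circ\to\R$ defines a surjection $G^\circ\to\R^k$ whose kernel is normal in $G$.
The quotient of $G$ by this kernel is an extension of a finite group by $\R^k$.
It splits, since the second cohomology of a finite group with coefficients in a real vector space vanishes.
So, in suitable coordinates, $G$ acts on $\R^k$ through a group $\R^k\rtimes F_0$ as above.
The compact group $H$ fixes a point, which gives an equivariant surjective submersion $p:G/H\to\R^k$.
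Pushing forward densities defines an equivariant map $p_*:L^1_c(G/H)\to L^1_c(\R^k)$ that sends test functions onto test functions.

Put $\Phi f=(Tp_*f)\circ p$.
Choose a test function $f$ with $p_*f=\psi$, and $E=\sum_iY_i^2$ with $Y_i\in\g$ acting on $\R^k$ as $\partial_i$.
Then $\Phi f=0$ but $\Phi Ef=\psi\circ p\ne0$.
A cross-correlation would commute with $E$.
\end{proof}

Together with Sec.~\ref{sec:rot}, this settles the case of smooth inputs for every closed $H\le\operatorname O(d)$.
Equivariance under $\R^d\rtimes H$ forces a cross-correlation, for all field types, if and only if $H^\circ$ fixes no nonzero vector.

\subsection{Nonzero remainders}

\begin{theorem}\label{thm:functionals}
Let $\dim G/H\ge1$.
Suppose that $\A=L^1$, or that $\A=C$ and $G$ is solvable.
Then $\A_c(G/H)$ has an invariant linear functional $\Lambda$ that is not a multiple of the integral.
The map sending $f$ to the constant field $\Lambda(f)$ is equivariant and is not a cross-correlation.
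\end{theorem}

\begin{proof}
The last assertion follows from the first, since a continuous invariant functional is a multiple of the integral.

Fix a probability density $\chi\in C_c(G/H)$ with support $K$, and let $Z\subset\A_K$ be the Banach space of functions with integral zero.
Take compact exhaustions $G_n$ of $G$ and $K_n\supset K$ of $G/H$.
Let $Z_n$ consist of those elements of $Z$ that can be written as
\begin{equation}\label{eq:Zn}
\sum_{i=1}^n\bigl(h_i(g_i\,\cdot)-h_i\bigr),\qquad g_i\in G_n,\quad h_i\in\A_{K_n},\quad\|h_i\|\le n .
\end{equation}
Suppose that all invariant functionals are multiples of the integral.
By linear algebra, $Z=\bigcup_nZ_n$.
Since $Z_n-Z_n\subset Z_{2n}$ and $kZ_n\subset Z_{kn}$, Baire's theorem shows that each bounded subset of $Z$ lies in the closure of some $Z_n$.

\emph{The case $\A=L^1$.}
Take probability densities $\chi_k$ supported in $K$ and converging weakly to a point mass $\delta_x$.
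For a fixed $n$, approximate $\chi_k-\chi$ within $1/k$ by sums of the form \eqref{eq:Zn}.
Along a subsequence the $g_i$ converge, and the $h_i$ converge weakly to finite signed measures $\mu_i$.
In the limit,
\[
\delta_x-\chi=\sum_i\bigl((g_i^{-1})_*\mu_i-\mu_i\bigr).
\]
The atoms have total signed mass $1$ on the left and $0$ on the right, a contradiction.

\emph{The case $\A=C$.}
Choose $n$ so that $\overline{Z_n}$ contains the closed ball of radius $\|\chi\|_\infty$ in $Z$.
Take $0\le w\in C_c(G/H)$ with $w\ge n$ on $K_n$, and put $\varepsilon=1/(8\int w)$.
Let $\Gamma$ be the free solvable group on $\gamma_1,\dots,\gamma_n$ with the derived length of $G$.
It is amenable, so there is a nonempty finite $A\subset\Gamma$ with $\sum_i|\gamma_iA\,\triangle\,A|\le\varepsilon|A|$.
For $\mathbf g=(g_1,\dots,g_n)$, let $a\mapsto a(\mathbf g)$ be the homomorphism $\Gamma\to G$ with $\gamma_i\mapsto g_i$.
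Each $a(\mathbf g)$ depends continuously on $\mathbf g$.
Consider the inequality
\begin{equation}\label{eq:folner}
\sum_i\sum_{a\in\gamma_iA\triangle A}w(a(\mathbf g)x)+\varepsilon\sum_{a\in A}w(a(\mathbf g)x)
<\frac12\sum_{a\in A}\chi(a(\mathbf g)x).
\end{equation}
Integrated over $x$, the left side is at most $|A|/4$ and the right side equals $|A|/2$.
So for each $\mathbf g$ the inequality holds on a nonempty open set of points $x$.

Let $O\subset G/H$ be open and dense with $\int_O\chi\le\frac12$.
For each $\mathbf g$, some $x$ satisfies both Eq.~\eqref{eq:folner} and $a(\mathbf g)x\in O$ for all $a\in A$.
The same $x$ works on a compact neighborhood of $\mathbf g$.
By compactness of $(G_n)^n$, we can therefore replace $O$ in this condition by a single compact set $O_0\subset O$, for all $\mathbf g\in(G_n)^n$.

Take $\theta\in C_c(O)$ with $0\le\theta\le1$ and $\theta=1$ on $O_0$, and put $f=(\theta-\int\theta\chi)\chi$.
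Then $f\in Z$, $\|f\|_\infty\le\|\chi\|_\infty$, and $f\ge\chi/2$ on $O_0$.
Choose $f'\in Z_n$ with $\|f-f'\|_\infty\le\varepsilon$, so that $|f-f'|\le\varepsilon w$.
Let $\mathbf g$ be the tuple in a representation \eqref{eq:Zn} of $f'$, and let $x$ be a corresponding point.
Since $|h_i|\le w$, cancellation shows that $\sum_{a\in A}f(a(\mathbf g)x)$ is at most the left side of Eq.~\eqref{eq:folner}.
Since the points $a(\mathbf g)x$ lie in $O_0$, it is at least the right side.
This is a contradiction.
\end{proof}

As $\SE2$ is solvable, this completes Table~\ref{tab}.

\subsection{Classification for matrix groups}

\begin{corollary}\label{cor:class}
Let $G$ be a connected matrix Lie group of positive dimension.
Consider the statement that, for all $H,\rho_1,\rho_2$, every equivariant linear map $\F_1\to\F_2$ is a steerable cross-correlation.
\begin{enumerate}
\item[(a)] For $\A=C^\infty$, or $\A=L^p$ with $1<p<\infty$, it holds if and only if $G$ has no nonzero continuous homomorphism to $\R$.
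\item[(b)] For $\A=C$, it holds if and only if $\g=[\g,\g]$.
\item[(c)] For $\A=L^1$, it is false.
\end{enumerate}
\end{corollary}

\begin{proof}
We use three standard facts \cite{Hoch}.
A connected semisimple matrix group has finite center, so each of its simple factors contains a circle.
Every loop in $G$ is homotopic to a loop in a maximal torus of a maximal compact subgroup, hence to a loop $\exp(tX)$, $0\le t\le2\pi$, with $X$ periodic.
The commutator subgroup of a connected matrix group is closed.

The periodic elements span an $\operatorname{Ad}$-invariant subspace $\mathfrak n$, which is an ideal.
By the first fact, $\mathfrak n$ contains a Levi subalgebra, so $\g/\mathfrak n$ is solvable.
If $\mathfrak n\ne\g$, there is thus a nonzero linear form on $\g$ that vanishes on $\mathfrak n+[\g,\g]$.
It defines a closed invariant one-form whose periods vanish by the second fact.
Hence it integrates to a nonzero homomorphism $G\to\R$.
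A group with no such homomorphism is therefore rotation-generated, and (a) follows from Theorems~\ref{thm:main} and~\ref{thm:translation}.

If $\g=[\g,\g]$, there is no such homomorphism, and Theorem~\ref{thm:main}(c) applies.
Otherwise, by the third fact, $G$ maps onto the circle $\mathbb T$.
Integration along the fibers is an equivariant surjection $C_c(G)\to C(\mathbb T)$ that preserves integrals.
Composing it with the functional that Theorem~\ref{thm:functionals} provides on $C(\mathbb T)$ gives a counterexample with $H=\{e\}$.
This proves (b).
Part (c) is Theorem~\ref{thm:functionals} with $H=\{e\}$.
\end{proof}

\section{Conclusion}

For compactly supported continuous fields over $\R^3$, linearity and $\SE3$-equivariance by themselves imply that a layer is a steerable cross-correlation, provided only that its outputs are distributions.
For smooth inputs and for $L^p$ inputs with $1<p<\infty$, the same holds for every rotation-generated group.
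For continuous and $L^1$ inputs, such groups allow at most a finite-rank remainder.
Corollary~\ref{cor:class} is a complete answer for connected matrix groups.
Beyond them a gap remains: the universal cover of $\operatorname{SL}_2(\R)$ has neither circle subgroups nor nonzero homomorphisms to $\R$, and our methods do not decide that case.

\end{document}
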